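\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Th}{\boldsymbol{\theta}}
\newcommand{\Om}{\boldsymbol{\omega}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}_n}
\DeclareMathOperator{\sign}{sign}
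\DeclareMathOperator{\dist}{dist}

\title{Sample Complexity of Additive Isotonic Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces in $\R^p$ can be learned agnostically from order $p/\epsilon^2$ examples, but they presume that every feature is recorded on the right scale. Letting each feature pass through an unknown monotone function gives the \emph{additive isotonic classifiers}, a class of infinite VC dimension. In this paper, we determine their sample complexity up to logarithmic factors, with no margin, boundedness or smoothness condition on the functions. For independent features it is $p/\epsilon^2$, the same as for agnostic learning of halfspaces. For arbitrarily dependent features perturbed by Gaussian noise of relative size $\sigma$, it is $p/(\sigma\epsilon^2)$. The upper bounds hold for empirical risk minimization with arbitrary labels. The lower bounds hold already for noiseless labels and known directions of monotonicity, in which case a linear program attains the optimal rate. The same rates apply to additive regression with an unknown monotone link, whereas a second monotone layer brings back the curse of dimensionality. Our main tool is a quantizer for sums of independent variables whose error probability does not grow with the number of summands.
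\end{abstract}

\section{Introduction}
\label{sec:intro}
Linear classifiers on $\R^p$ are among the best understood models in machine learning. Their VC dimension is $p+1$, so order $p/\epsilon^2$ examples suffice to come within $\epsilon$ of the best one. Their weak point is the choice of scale. One rarely knows whether an income or a dose should enter linearly, through its logarithm, or through a cutoff. In regression, the classical remedy is the additive isotonic model \cite{bacc89}. Its counterpart in classification is
\begin{equation}
\label{eq:model}
h(\x) = \I\Big\{ \sum_{j=1}^p f_j(x_j) \geq 0 \Big\} ~,
\end{equation}
where $f_1,\ldots,f_p$ are unknown monotone functions. We call such rules \emph{additive isotonic classifiers}. They include monotone ensembles of decision stumps, naive Bayes rules with monotone likelihood ratios, and choices made according to an additive utility \cite{jasi82,grms08}.

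Already for $p=2$ the class shatters the points $(i,-i)$, $i = 1,2,\ldots$, as one sees by taking $f_1(i) = i \pm 1/3$ and $f_2(t)=t$. Hence either the functions or the feature distribution must be restricted. Existing theory mostly restricts the functions, through a margin, a norm or a smoothness bound. Such conditions fit \eqref{eq:model} poorly, since a threshold has no intrinsic scale, and simple rules such as lexicographic ones need functions that vary over exponentially many scales. How many examples are needed when the $f_j$ are only known to be monotone? To our knowledge, this question was open even for the uniform distribution on the cube, where the best bound we can extract from the literature is of order $p^2/\epsilon^2$.

We answer it up to logarithmic factors. Our analysis covers the larger class $\cH_m$ of rules \eqref{eq:model} in which the domain of each $f_j$, a subset of $\R$, splits into at most $m$ intervals on which $f_j$ is monotone in either direction. Thus $\cH_1$ is the class of additive isotonic classifiers. The results are as follows.
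\begin{itemize}
\item For independent features with arbitrary unknown marginals, the minimax sample complexity of $\cH_m$ is $\tilde\Theta(mp/\epsilon^2)$. In agnostic learning, the unknown monotone transformations therefore cost only logarithmic factors.
\item For arbitrarily dependent features perturbed by Gaussian noise of relative size $\sigma$, the minimax sample complexity of $\cH_1$ is $\tilde\Theta(p/(\sigma\epsilon^2))$. This setting contains every Gaussian copula whose correlation matrix has smallest eigenvalue at least $\sigma^2$.
\item Both statements hold for noiseless labels, for arbitrary labels, and for least squares regression with an unknown monotone link. They fail once two additive scores are combined by a second monotone layer.
\end{itemize}

The difficulty lies in the dependence on $p$. If each axis is cut into $K$ cells, worst-case rounding errors add up over the coordinates, and $K$ has to grow with $p$. Random rounding errors partly cancel, but this helps only if the sum in \eqref{eq:model} is unlikely to be near zero, and we have no such assumption. We choose the cells so that the rounding errors themselves certify anti-concentration. A cell is left unsplit only when $f_j$ varies at least as much on $K$ other cells of the same size, and those cells spread out the sum.

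We fix some notation. Vectors and matrices are written in bold. The examples $(\x_i,y_i)$, $1 \le i \le n$, are i.i.d., $n \geq 3$, and $\x^j \in \R^n$ collects the observed values of feature $j$. We write $P$ and $P_n$ for the population and empirical measures. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\tilde O,\tilde\Theta$ hide logarithmic factors. Suprema are understood in the sense of outer probability where needed. Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:alg} describes the learning algorithm. Section \ref{sec:analysis} contains all statements and proofs, and Section \ref{sec:conc} concludes.

\section{Related Work}
\label{sec:rel}
Additive isotonic regression was introduced in \cite{bacc89}, and its asymptotics were studied in \cite{mayu07}. \cite{chba18} treated a sparse version under transelliptical designs, and \cite{chsa16} proved consistency for shape-constrained generalized additive models with a known link. For an unknown link, \cite{homa07} obtained optimal rates under smoothness assumptions. \cite{kala04} gave an efficient learner whose sample size depends on the Lipschitz constant of the link and the total variation of the $f_j$. Margin bounds \cite{sfbl98} apply to ensembles of stumps, but they become vacuous as the normalized margin vanishes. None of these results gives a rate that is uniform over \eqref{eq:model}.

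Other work restricts only the distribution. If additivity is ignored, monotonicity alone leads to the rate $n^{-1/p}$ \cite{hwcs19}. Under product distributions, polynomial regression learns threshold functions from $p^{\mathrm{poly}(1/\epsilon)}$ examples \cite{blow10,hayo22}. The closest tool to ours is the downsampling method of \cite{hayo22}. With $O(p/\epsilon)$ quantile cells per axis, the boundary of a monotone set meets grid boxes of total mass at most $\epsilon$. On this grid, \eqref{eq:model} is a halfspace in dimension $O(p^2/\epsilon)$, which yields $\tilde O(p^2/\epsilon^2)$ examples in the noiseless case. We need only $\tilde O(1/\epsilon)$ cells per axis, and we allow dependent features.

Several of our ingredients are classical. Adaptive bisection goes back to \cite{biso67}, and dithered rounding is surveyed in \cite{grst93}. Replacing a classifier by a simpler random one is Maurey's method, as used in \cite{sfbl98}. \cite{serv07} rounded the weights of Boolean halfspaces by combining anti-concentration with separate treatment of a few large weights. Our Lemma \ref{lem:anti} applies an inequality of the type proved in \cite{kest69}. The new elements are the splitting rule of Definition \ref{def:tree} and the comparison of scales in Lemma \ref{lem:dom}.

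\section{Overview of Learning Algorithm}
\label{sec:alg}
Our statistical guarantees apply to any empirical risk minimizer. In this section, we describe how to compute one when the labels $y_i \in \{0,1\}$ are produced without noise by some $h^* \in \cH_1$.

Suppose first that the direction $\eta_j \in \{-1,1\}$ of each $f_j$ is known. Define the cone
\[
\cM_{\eta}(\x^j) = \{ \z \in \R^n \ | \ \eta z_i \leq \eta z_k \ \text{whenever} \ x_{ij} \leq x_{kj} \} ~,
\]
and let $\cM_0(\x^j)$ be the set of constant vectors. We look for values $z_{ij}$ of the functions at the data such that
\begin{equation}
\label{eq:lp}
(z_{1j},\ldots,z_{nj}) \in \cM_{\eta_j}(\x^j) \ \ \text{for all } j, \qquad (2y_i-1) \sum_{j=1}^p z_{ij} \geq 1 \ \ \text{for all } i ~.
\end{equation}
Linear programs of this kind are standard in preference modeling \cite{jasi82,grms08}. The true values $f_j(x_{ij})$ become feasible after a small shift and a rescaling. We extend a solution to monotone step functions $\hat f_j$, using at each point the largest observed value not above it, or the smallest observed value if there is none.

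Trying all $2^p$ directions is too expensive when they are unknown. As in the two-step estimator of \cite{chba18}, we then use Kendall's tau to select signs and variables before fitting the functions. On a separate sample of size $n_0$, we compute
\begin{equation}
\label{eq:tau}
\hat\tau_j = \frac{1}{n_0(n_0-1)} \sum_{i \neq k} \sign(x_{ij}-x_{kj})\,(y_i-y_k) ~, \qquad \eta_j = \sign(\hat\tau_j)\, \I\{|\hat\tau_j| > \gamma\} ~.
\end{equation}
We analyze this step for independent features only. Algorithm \ref{alg:main} summarizes the procedure. It uses the features only through their ranks.

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Learning an additive isotonic classifier}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $n$ examples, and either the directions $\eta_j$ or $n_0$ further examples and a threshold $\gamma$
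\ENSURE A classifier $\hat h \in \cH_1$
\STATE If the directions are not given, compute them by \eqref{eq:tau}
\STATE Find any solution of \eqref{eq:lp} and extend it to step functions $\hat f_1,\ldots,\hat f_p$
\STATE \textbf{Return} $\hat h(\x) = \I\{\sum_j \hat f_j(x_j) \geq 0\}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:analysis}
We first bound the Rademacher complexity
\[
\Rad(\cH_m) = \E \sup_{h \in \cH_m} \Big| \frac1n \sum_{i=1}^n \zeta_i h(\x_i) \Big| ~,
\]
where the $\zeta_i$ are independent uniform signs. We then derive the learning guarantees and show that they are optimal up to logarithmic factors.

\subsection{Bounding $\Rad(\cH_m)$}
We consider two families of feature distributions.

\begin{defn}[Regular distribution]
A random vector $\x$ is \emph{$B$-regular} if there are probability measures $\nu_{j,k}$ on $\R$, for $j \leq p$ and $k \leq B$, and a latent variable $W$ with the following property. Given $W$, the coordinates of $\x$ are independent, and each $x_j$ has a density with values in $[1/2,2]$ with respect to one of $\nu_{j,1},\ldots,\nu_{j,B}$.
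\end{defn}

Every product distribution is $1$-regular, and every mixture of $B$ product distributions is $B$-regular. The definition allows much more, because $W$ may select any of the $B^p$ combinations of reference measures.

\begin{defn}[Smoothed distribution]
For $0 < \sigma \leq 1$, a random vector $\x$ is \emph{$\sigma$-smoothed} if $x_j = \psi_j(w_j + \sigma g_j)$. Here the $\psi_j$ are measurable functions, $\bw$ is any random vector with $\P(|w_j|>t) \leq 2e^{-t^2/2}$ for all $j$ and $t>0$, and $\mathbf{g} \sim N(\mathbf{0},\mathbf{I})$ is independent of $\bw$.
\end{defn}

This is the perturbation model of smoothed analysis \cite{spte04}, with unknown scales $\psi_j$. Taking $\bw \sim N(\mathbf{0},\Sig-\sigma^2\mathbf{I})$ gives every nonparanormal distribution \cite{lilw09} with $\lambda_{\min}(\Sig) \geq \sigma^2$. We assume one of the following.
\begin{itemize}
\item[] (\textbf{A1}) \quad $\x$ is $B$-regular. In this case we put $\Delta_n = \sqrt{Bmp/n}\,\log^2 n$.
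\item[] (\textbf{A2}) \quad $\x$ is $\sigma$-smoothed. In this case we put $\Delta_n = \sqrt{mp/(\sigma n)}\,\log^{5/2} n$.
\end{itemize}
The second case reduces to the first.

\begin{lemm}
\label{lem:smooth}
A $\sigma$-smoothed distribution is within total variation distance $1/n$ of a $B$-regular distribution with $B \leq C\sigma^{-1}\log(np)$.
\end{lemm}
\begin{proof}
Let $T = \sqrt{2\log(4np)}$ and cut $\R$ into intervals of length $\sigma/(4T)$. Let $J_j$ be the interval containing $z_j = w_j+\sigma g_j$, and let $W = (\bw,J_1,\ldots,J_p)$. Call $W$ good if, for every $j$, we have $|w_j| \leq T$ and $J_j$ meets $[w_j-\sigma T, w_j+\sigma T]$. By a union bound, $W$ is good with probability at least $1-1/n$.

Given a good $W$, the $z_j$ are independent truncated Gaussians. On $J_j$ we have $|z-w_j| \leq 2\sigma T$, so the log-density of $z_j$ varies by at most $1/2$. Its density with respect to the uniform law on $J_j$ thus lies in $[1/2,2]$, and this remains true after both laws are pushed forward by $\psi_j$. Finally, $J_j$ meets $[-2T,2T]$, which leaves at most $16T^2/\sigma+2$ choices. The law of $\x$ conditioned on $W$ being good is the required distribution.
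\end{proof}

Our main result is the following.

\begin{theo}
\label{thm:rad}
Under (\textbf{A1}) or (\textbf{A2}), we have $\Rad(\cH_m) \leq C\Delta_n$.
\end{theo}

\noindent\textbf{Remark:} The logarithmic factors cannot be removed altogether. For the uniform law on the square, $\cH_1$ contains the region above every monotone curve, and the empirical process indexed by such regions is unbounded as $n \to \infty$ \cite{dudl99}.

\medskip
The proof of Theorem \ref{thm:rad} uses two known inequalities.

\begin{lemm}[\cite{boch14}]
\label{lem:density}
If independent real random variables have densities bounded by $M_1,\ldots,M_k$, then their sum has a density bounded by $C(\sum_j M_j^{-2})^{-1/2}$.
\end{lemm}

\begin{lemm}[Relative VC inequality; see Theorem 5.1 in \cite{bobl05}]
\label{lem:vc}
Let $\cA$ be a class of sets with at most $\Pi$ traces on any $2n$ points. With probability at least $1-\delta$, every $A \in \cA$ satisfies $P_n(A) \leq 2P(A) + 4\log(4\Pi/\delta)/n$.
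\end{lemm}

Until the proof of Theorem \ref{thm:rad}, we assume (\textbf{A1}) and $Bmp \leq n$, and we fix an integer $1 \leq K \leq n$. Any labeling of a finite sample by $\cH_m$ can be produced by bounded functions defined on all of $\R$, so we consider only such $f_j$.

We begin with a change of variables. Let $q_{j,k}$ be the quantile function of $\nu_{j,k}$. Given $W$, suppose that $x_j$ has density $\varphi_j$ with respect to $\nu_{j,k}$. Independently over $j$, draw $u_j \in (0,1)$ with density $\varphi_j \circ q_{j,k}$, and put
\[
x_j = q_{j,k}(u_j) ~, \qquad v_j = k-1+u_j \in (0,B) ~.
\]
This produces the correct law for $\x$, and $x_j$ is a fixed function of $v_j$. We may therefore regard $\bv$ as the feature vector and write
\[
h(\bv) = \I\{S(\bv) \geq 0\} ~, \qquad S(\bv) = \sum_{j=1}^p F_j(v_j) ~.
\]
Apart from finitely many points, $(0,B)$ is a disjoint union of at most $Bm$ open intervals, each inside some $(k-1,k)$, on which $F_j$ is bounded and monotone. We call them the \emph{pieces} of $F_j$. For a fixed $h$, let $\cF_0$ be the $\sigma$-field generated by $W$ and the pieces containing $v_1,\ldots,v_p$. Given $\cF_0$, the $v_j$ are independent, and each has a density on its piece whose values differ by a factor of at most $4$.

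Each piece is now quantized separately.

\begin{defn}[Tallest-first tree]
\label{def:tree}
Let $F$ be bounded and monotone on an open interval. The \emph{range} of an open subinterval $J$ is $[\inf_J F, \sup_J F]$, and its \emph{height} is the length of its range. Level $0$ is obtained by cutting the interval into $2K$ open cells of equal length. Given the $2K$ cells of level $l$, bisect the $K$ tallest, breaking ties by position, to obtain level $l+1$. The other $K$ cells are the \emph{leaves} of level $l$. Let $\rho_l$ be the smallest height of a bisected cell of level $l$, and let $\rho_{-1}=0$.
\end{defn}

The leaves of level $l$ cover a fraction $2^{-l-1}$ of the piece. Thus $v_j$ almost surely lies in a leaf, whose level we denote by $l_j$. Using the tree of the piece that contains $v_j$, we put
\[
a_j = \rho_{l_j} ~, \qquad b_j = \rho_{l_j-1} ~.
\]
The leaf of $v_j$ has height at most $a_j$, so $a_j$ is the scale of the rounding error. We will see that $b_j$ is a scale at which $F_j(v_j)$ is spread out. Define the set of \emph{exceptional} coordinates, and the error scale of the others, by
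\[
\cE = \{ j \ | \ a_j > \|\bb\|_\infty \} ~, \qquad r^2 = \sum_{j \notin \cE} a_j^2 ~.
\]
Note that $\bb = \mathbf{0}$ implies $r=0$. The next lemma compares the two scales, with the convention $0/0=0$.

\begin{lemm}
\label{lem:dom}
We have $\E|\cE| \leq 8$ and $\E\big[r^2/\|\bb\|_2^2\big] \leq 16$.
\end{lemm}
\begin{proof}
We condition on $\cF_0$, so that the pairs $(a_j,b_j)$ are independent. The leaves of level $l$ have twice the total length of those of level $l+1$, and the density varies by a factor of at most $4$. Hence $\P(l_j = l) \leq 8\,\P(l_j = l+1)$. For every function $\phi \geq 0$, it follows that
\begin{equation}
\label{eq:dom}
\E \phi(a_j) = \sum_{l \geq 0} \P(l_j=l)\phi(\rho_l) \leq 8 \sum_{l \geq 0} \P(l_j=l+1)\phi(\rho_l) \leq 8\, \E\phi(b_j) ~.
\end{equation}
Let $\beta_j = \max_{k \neq j} b_k$ (zero if $p=1$) and $s_j^2 = \sum_{k \neq j} b_k^2$. These are independent of $(a_j,b_j)$, so \eqref{eq:dom} can be applied with them held fixed. At most one index satisfies $b_j > \beta_j$, and therefore
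\[
\E|\cE| \leq \sum_j \P(a_j > \beta_j) \leq 8 \sum_j \P(b_j > \beta_j) \leq 8 ~.
\]
For $j \notin \cE$ we have $a_j^2+s_j^2 \leq 2\|\bb\|_2^2$. Consequently
\[
\E \frac{r^2}{\|\bb\|_2^2} \leq 2 \sum_j \E \frac{a_j^2}{a_j^2+s_j^2} \leq 16 \sum_j \E \frac{b_j^2}{b_j^2+s_j^2} \leq 16 ~. \qedhere
\]
\end{proof}

Let $\cF_1$ be generated by $\cF_0$ and the levels $l_1,\ldots,l_p$. It determines all $a_j$ and $b_j$, and hence $\cE$ and $r$. Given $\cF_1$, the $v_j$ are still independent, and each of the $K$ possible leaves for $v_j$ has probability at most $4/K$.

\begin{lemm}
\label{lem:anti}
Condition on $\cF_1$ and suppose that $\bb \neq \mathbf{0}$. For each $j$, let $Y_j$ be a function of $v_j$ that lies in the range of the leaf of $v_j$. Then for every $t \geq 0$,
\[
\P\Big( \Big|\sum_j Y_j\Big| \leq t \ \Big| \ \cF_1 \Big) \leq \frac{C}{K} \Big( 1 + \frac{t}{\|\bb\|_2} \Big) ~.
\]
\end{lemm}
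\begin{proof}
Suppose that $b_j>0$. The leaves of level $l_j$ are children of bisected cells of level $l_j-1$. The ranges of these parents have length at least $b_j$, and their interiors are disjoint by monotonicity. An interval of length $b_j$ therefore meets the ranges of at most three parents, and hence of at most six leaves. It contains $Y_j$ with probability at most $24/K$.

Let $U_1,\ldots,U_p$ be uniform on $[-1/2,1/2]$, independent of each other and of everything else. Then $Y_j+b_jU_j$ has density at most $24/(Kb_j)$ whenever $b_j>0$. By Lemma \ref{lem:density}, $\sum_j (Y_j+b_jU_j)$ has density at most $C/(K\|\bb\|_2)$, since the independent terms with $b_j=0$ cannot increase this bound. Chebyshev's inequality gives $|\sum_j b_jU_j| \leq \|\bb\|_2$ with probability at least $11/12$. Thus
\[
\frac{11}{12}\, \P\Big( \Big|\sum_j Y_j\Big| \leq t \ \Big| \ \cF_1\Big) \leq \P\Big( \Big|\sum_j (Y_j+b_jU_j)\Big| \leq t+\|\bb\|_2 \ \Big| \ \cF_1\Big) \leq \frac{2C(t+\|\bb\|_2)}{K\|\bb\|_2} ~. \qedhere
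\]
\end{proof}

We round the exceptional coordinates in the worst case and the others at random. Let $\Th$ be uniform on $[0,1)^p$ and independent of $(W,\bv)$. Round $F_j(v_j)$ to the nearest point of the grid $a_j(\mathbb{Z}+\theta_j)$, with ties rounded up, and call the result $F_j(v_j)+e_j$. If $a_j=0$, put $e_j=0$. Write $[L_j,H_j]$ for the range of the leaf of $v_j$, and define
\begin{gather*}
T^- = \sum_{j \in \cE} L_j + \sum_{j \notin \cE} F_j(v_j) ~, \qquad T^+ = \sum_{j \in \cE} H_j + \sum_{j \notin \cE} F_j(v_j) ~, \\
e = \sum_{j \notin \cE} e_j ~, \qquad S^{\pm}_{\Th} = T^{\pm} + e ~.
\end{gather*}
Clearly $T^- \leq S \leq T^+$. For fixed $\bv$, the $e_j$ are independent and uniform on $[-a_j/2,a_j/2]$. Hence $e$ is symmetric with variance $r^2/12$, and it is independent of $\bv$ given $\cF_1$.

Let $D = \lceil 2\log_2 n \rceil$. Call $\bv$ \emph{resolved} if every $v_j$ lies in a leaf of level at most $D$. With $\Th'$ an independent copy of $\Th$, define a random classifier and its set of ambiguous points by
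\begin{gather*}
g_{\Th}(\bv) = \I\{ \bv \text{ is resolved and } S^-_{\Th}(\bv) \geq 0 \} ~, \\
A_{\Th,\Th'} = \{ \bv \ | \ \bv \text{ is unresolved, or } S^-_{\Th}(\bv) < 0 \leq S^+_{\Th'}(\bv) \} ~.
\end{gather*}

\begin{lemm}
\label{lem:amb}
For every $h \in \cH_m$, the following hold.
\begin{enumerate}
\item[(a)] For every point $\bv$, we have $\P_{\Th}(g_{\Th}(\bv) \neq h(\bv)) \leq 2\, \P_{\Th,\Th'}(\bv \in A_{\Th,\Th'})$.
\item[(b)] $\E_{\Th,\Th'} P(A_{\Th,\Th'}) \leq C/K$.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) The claim is trivial for unresolved points. For a resolved point,
\[
\P(\bv \in A_{\Th,\Th'}) = \P(S^-_{\Th}<0) \cdot \P(S^+_{\Th'} \geq 0) ~.
\]
If $h(\bv)=1$, then $T^+ \geq 0$, so the second factor is at least $1/2$ by the symmetry of $e$. The first factor equals $\P(g_{\Th}(\bv) \neq h(\bv))$. If $h(\bv)=0$, then $T^-<0$, so the first factor is at least $1/2$. The second is at least $\P(S^-_{\Th'} \geq 0) = \P(g_{\Th}(\bv) \neq h(\bv))$.

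(b) A random point is unresolved with probability at most $4p \cdot 2^{-D-1} \leq 2/n \leq 2/K$. Let $e'$ be the total rounding error under $\Th'$. The event $S^-_{\Th}<0 \leq S^+_{\Th'}$ implies one of
\begin{equation}
\label{eq:three}
T^- < 0 \leq T^+ ~, \qquad 0 \leq T^- < -e ~, \qquad -e' \leq T^+ < 0 ~.
\end{equation}
We bound their probabilities given $\cF_1$.

For the first event, pass from $T^-$ to $T^+$ by replacing $L_j$ with $H_j$ for one $j \in \cE$ at a time. At some step the sum becomes nonnegative. For the step of coordinate $j$, this means that $(L_j,H_j]$ contains a number determined by the other coordinates. By monotonicity, these half-open ranges are disjoint for distinct leaves of a piece, so each step has probability at most $4/K$. The first event thus has probability at most $4|\cE|/K$.

The other two events are empty if $r=0$. If $r>0$, then $\bb \neq \mathbf{0}$, and Lemma \ref{lem:anti} applies to $T^-$ and to $T^+$. The errors $e$ and $e'$ are conditionally independent of $\bv$ and have mean absolute value at most $r$. Each of the two events therefore has probability at most $C(1+r/\|\bb\|_2)/K$. Taking expectations and using Lemma \ref{lem:dom} proves (b).
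\end{proof}

Part (a) holds at every point, so it remains available when $h$ is chosen after seeing the sample. Next we show that the approximating objects come from small classes. Put $\Gamma = Bmp\log^2 n$.

\begin{lemm}
\label{lem:count}
There are classes $\cG_K$ and $\cA_K$, not depending on $h$, that contain all the $g_{\Th}$ and all the $A_{\Th,\Th'}$ respectively. Each has at most $\exp(C\Gamma K)$ traces on any $2n$ points.
\end{lemm}
\begin{proof}
On a leaf, $F_j$ is monotone and its height is at most the grid spacing $a_j$. Its rounded version is therefore constant on each of at most two subintervals. Counting also the gaps between leaves of level at most $D$, the $p$ axes split into at most
\[
M = 4pBm(D+1)K
\]
intervals in total, some of which may be single points. Each interval is either marked as unresolved or carries four numbers. These are the scales $a$ and $b$, a value used when the coordinate is exceptional, and a value used when it is not.

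Any such description defines a set, namely the resolved points at which the selected values have a nonnegative sum. Let $\cG_K$ be the class of all these sets, identified with their indicators. It contains the set of resolved points (take all values to be zero), as well as its subsets $\{S^-_{\Th} \geq 0\}$ and $\{S^+_{\Th} \geq 0\}$.

Fix $2n$ points. There are at most $(2n+1)^M$ ways to assign their coordinates to consecutive intervals, $2^M$ ways to mark the intervals, and $(2M)^{2M}$ weak orderings of the scales. These choices determine which points are resolved, and they determine $\cE$ at each such point. The sum at each point is then a fixed linear function of the $2M$ values. By Sauer's lemma, at most $(2n+1)^{2M}$ labelings remain. Since $\log M \leq C\log n$, the logarithm of the number of traces is at most $CM\log n \leq C\Gamma K$.

Finally, let $\cA_K$ consist of the sets $G_0^c \cup (G_1 \setminus G_2)$ with $G_0,G_1,G_2 \in \cG_K$. It contains every $A_{\Th,\Th'}$, and its number of traces is at most the cube of the previous bound.
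\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rad}]
Assume (\textbf{A1}). If $\Gamma>n$, the bound is trivial because $\Rad(\cH_m) \leq 1$. Otherwise, let $K^*$ be the largest power of two not exceeding $\sqrt{n/\Gamma}$, and let $K$ range over $1,2,4,\ldots,K^*$. Apply Lemma \ref{lem:vc} to each $\cA_K$ with $\delta=n^{-2}$. With probability at least $1-1/n$, for all these $K$ and all $A \in \cA_K$,
\[
P_n(A) \leq 2P(A) + C\Gamma K/n \leq 2P(A) + C/K ~.
\]
On this event, Lemma \ref{lem:amb} gives, simultaneously for all $h$ and $K$,
\[
\E_{\Th} P_n(g_{\Th} \neq h) \leq 2\, \E_{\Th,\Th'} P_n(A_{\Th,\Th'}) \leq C/K ~.
\]
So for each $h$ and $K$, some $g_K \in \cG_K$ differs from $h$ on at most $Cn/K$ sample points. Write
\[
h = g_1 + \sum_{K<K^*} (g_{2K}-g_K) + (h-g_{K^*}) ~.
\]
On the sample, $g_{2K}-g_K$ has squared Euclidean norm at most $Cn/K$. By Lemma \ref{lem:count}, it is one of at most $\exp(C\Gamma K)$ vectors. The maximal inequality for sub-Gaussian variables yields
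\[
\E_{\zeta} \sup_h \Big| \frac1n \sum_i \zeta_i (g_{2K}-g_K)(\bv_i) \Big| \leq \frac Cn \sqrt{\frac nK} \sqrt{\Gamma K} = C\sqrt{\frac{\Gamma}{n}} ~.
\]
The same argument applies to $g_1$, and the last term contributes at most $C/K^* \leq C\sqrt{\Gamma/n}$. There are $O(\log n)$ terms, and the failure event adds at most $1/n$. This proves the theorem under (\textbf{A1}).

Under (\textbf{A2}) we may assume $p \leq n$, since the bound is otherwise trivial. By Lemma \ref{lem:smooth}, the sample can be coupled with a $B$-regular sample, with $B \leq C\sigma^{-1}\log n$, so that on average at most one point differs. The two Rademacher complexities then differ by at most $1/n$, which completes the proof.
\end{proof}

\subsection{Learning Guarantees}
Theorem \ref{thm:rad} also controls real-valued models. For $V \geq 1$, let $\cN_V$ be the class of $[0,1]$-valued functions of the form
\[
\x \mapsto \sum_{q=1}^Q G_q\Big( \sum_{j=1}^p f_{qj}(x_j) \Big) ~.
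\]
Here $Q$ is arbitrary, each $f_{qj}$ has at most $m$ monotone pieces, and the total variations of the $G_q$ sum to at most $V$. In particular, $\cN_1$ contains every additive isotonic model with a monotone link into $[0,1]$, whether or not the link is continuous.

\begin{theo}
\label{thm:learn}
Assume (\textbf{A1}) or (\textbf{A2}). Each of the following holds with probability at least $1-\delta$, for any conditional law of $y$ given $\x$.
\begin{enumerate}
\item[(a)] If $y \in \{0,1\}$, then
\[
\sup_{h \in \cH_m} \big| P(h(\x) \neq y) - P_n(h(\x) \neq y) \big| \leq C\Big( \Delta_n + \sqrt{\log(1/\delta)/n} \Big) ~.
\]
\item[(b)] If $y \in [0,1]$, then
\[
\sup_{g \in \cN_V} \big| P(g(\x)-y)^2 - P_n(g(\x)-y)^2 \big| \leq C\Big( V\Delta_n + \sqrt{\log(1/\delta)/n} \Big) ~.
\]
\end{enumerate}
The excess risk of any empirical risk minimizer is at most twice the corresponding bound. If $y=h^*(\x)$ with $h^* \in \cH_1$ and the directions are known, then Algorithm \ref{alg:main} runs in polynomial time, and its error is at most the bound in (a).
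\end{theo}
\begin{proof}
On a finite sample, we can sort the values of each inner sum and expand $G_q$ in its increments. This writes any $g \in \cN_V$ as $c_0+\sum_{k \ge 1} c_kh_k$ with $h_k \in \cH_m$ and $\sum_{k \ge 1} |c_k| \leq V$. Since $g$ takes values in $[0,1]$, we have $|c_0| \leq V+1$. The constant $1$ belongs to $\cH_m$, so $\Rad(\cN_V) \leq (2V+1)\Rad(\cH_m)$.

Both losses take values in $[0,1]$ and are $2$-Lipschitz in the prediction. Parts (a) and (b) follow from Theorem \ref{thm:rad} by symmetrization, contraction and the bounded differences inequality \cite{bobl05}. The claim about minimizers is immediate, and the output of Algorithm \ref{alg:main} is a member of $\cH_1$ with zero empirical error.
\end{proof}

\noindent\textbf{Remark:} Suppose that independent alternatives $\x,\x'$ are compared by an additive utility $U(\x)=\sum_j f_j(x_j)$ with monotone $f_j$. The pair $(\x,\x')$ satisfies the same distributional assumption in dimension $2p$, and $\I\{U(\x) \geq U(\x')\}$ is an additive isotonic classifier. Hence $\tilde O(Bp/\epsilon^2)$ comparisons suffice under (\textbf{A1}) to predict further comparisons within $\epsilon$ of the best such utility.

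\medskip
Theorem \ref{thm:learn} shows that unknown directions have no statistical cost. For independent features they can also be found in polynomial time, although with more examples.

\begin{theo}
\label{thm:tau}
Let the features be independent, and let $y=h^*(\x)$, where $h^* \in \cH_1$ has at most $s$ nonconstant components. Run Algorithm \ref{alg:main} without the directions, using $\gamma=\delta/(6sn)$ and $n_0 \geq C\gamma^{-2}\log(2p/\delta)$. With probability at least $1-\delta$, the program \eqref{eq:lp} is feasible and
\[
P(\hat h \neq h^*) \leq C\Big( \sqrt{s/n}\,\log^2 n + \sqrt{\log(2/\delta)/n} \Big) ~.
\]
\end{theo}
\begin{proof}
Let $I_j$ be the probability that resampling $x_j$ changes $h^*(\x)$, and let $\eta_j^*$ be the direction of $f_j$. By independence, the other coordinates of two examples can be replaced by a common draw $\x_{-j}$ without changing the mean of the summand in \eqref{eq:tau}. Monotonicity then gives
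\[
\E\hat\tau_j = \E\big[ \sign(x_j-x_j') \big( h^*(x_j,\x_{-j}) - h^*(x_j',\x_{-j}) \big) \big] = \eta_j^* I_j ~.
\]
By Hoeffding's inequality for U-statistics, all $\hat\tau_j$ are within $\gamma$ of their means with probability at least $1-\delta/3$. On this event at most $s$ coordinates are selected, each with its correct direction, and every discarded coordinate has $I_j \leq 2\gamma$.

Freeze the discarded coordinates of $h^*$ at one fresh random draw. By a hybrid argument, this changes the label of a random example with probability at most $2s\gamma$. Hence all $n$ labels are unchanged with probability at least $1-\delta/3$, in which case \eqref{eq:lp} is feasible. The selection is independent of these $n$ examples. We conclude by applying Theorem \ref{thm:learn}(a) to the selected coordinates with confidence parameter $\delta/3$.
\end{proof}

\subsection{Lower Bounds}
Fix $p \geq 2$, $m \geq 1$ and $0<\sigma \leq 1$, and let $\bar{\mathbf{1}} = \mathbf{1}/\sqrt p$. The matrix
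\[
\Sig = \sigma^2\, \bar{\mathbf{1}}\bar{\mathbf{1}}^T + \frac{p-\sigma^2}{p-1} \big( \mathbf{I}-\bar{\mathbf{1}}\bar{\mathbf{1}}^T \big)
\]
has unit diagonal and smallest eigenvalue $\sigma^2$. Let $\z \sim N(\mathbf{0},\Sig)$, and let $\pi_1,\ldots,\pi_p$ be uniform on $\{0,\ldots,m-1\}$, independent of each other and of $\z$. Let $P_{m,\sigma}$ be the law of the vector with coordinates $x_j=\pi_j+\Phi(z_j)$, where $\Phi$ is the standard normal CDF. Then $P_{m,1}$ is uniform on $(0,m)^p$, and $P_{1,\sigma}$ is a $\sigma$-smoothed Gaussian copula. The next theorem therefore matches Theorem \ref{thm:learn} in both settings of Section \ref{sec:intro}.

\begin{theo}
\label{thm:lower}
Let $\x \sim P_{m,\sigma}$. Consider any learner, possibly randomized and improper, that knows this distribution. There is $h^* \in \cH_m$, with every $f_j$ increasing on each of its pieces, such that the output $\hat h$ on $n$ noiseless examples satisfies
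\[
\E\, P(\hat h \neq h^*) \geq c \min\Big\{ 1, \sqrt{\frac{mp}{\sigma n}} \Big\} ~.
\]
The same lower bound holds for the squared error of regression over $\cN_1$.
\end{theo}
\begin{proof}
Write $\dist(h,h')=P(h \neq h')$ and $\z=\bu+t\bar{\mathbf{1}}$, where $\bu \perp \bar{\mathbf{1}}$. Then $t \sim N(0,\sigma^2)$ is independent of $\bu$ and has density at most $1/\sigma$. The $u_j$ have a common variance in $[1/2,1]$ and pairwise correlations $-1/(p-1)$. The point $\x$ determines $(\bpi,\bu,t)$.

\emph{A family of classifiers.} Let $K \geq \max\{2,1/\sigma\}$ be an integer and let $\alpha \in (0,1/2]$, both to be chosen. Put $\kappa=\alpha/K$ and $N=pmK$. Until $\alpha$ is fixed, the constants below do not depend on it. For $\Om=(\omega_{jik}) \in \R^N$, let $\delta_{ji}$ be the odd continuous function defined on $[0,\infty)$ as follows. It equals $\kappa\omega_{jik}/2$ at $k/K$ for $1 \leq k \leq K$, vanishes at $0$ and on $[1+1/K,\infty)$, and is linear between these knots. Define
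\[
R_{\Om}(\bpi,\z) = \frac{1}{\sqrt p} \sum_j \delta_{j\pi_j}(z_j) ~, \quad h_{\Om} = \I\{t+R_{\Om}(\bpi,\z) \geq 0\} ~, \quad \tilde h_{\Om} = \I\{t+R_{\Om}(\bpi,\bu) \geq 0\} ~.
\]
We draw $\Om$ uniformly from $[-1,1]^N$. Then each $\delta_{ji}$ is $\alpha$-Lipschitz, so $z \mapsto z+\delta_{ji}(z)$ is increasing. Since $t=p^{-1/2}\sum_j z_j$, we have $h_{\Om} \in \cH_m$.

\emph{Second moments.} Fix $\Om \in \R^N$ and $\bpi$. The variables $\delta_{j\pi_j}(u_j)$ are centered, because the functions are odd. Every entrywise power of the correlation matrix of $\bu$ has spectral norm at most $2$, by Gershgorin's theorem. Expanding in Hermite polynomials, the variance of the sum is therefore at most twice the sum of the variances. Each $u_j$ has density at most $1$, and $\int \delta_{ji}^2 \leq C\kappa^2 K^{-1}\sum_k \omega_{jik}^2$. Averaging over $\bpi$ gives
\begin{equation}
\label{eq:frame}
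\E_{\bpi,\bu}\, R_{\Om}(\bpi,\bu)^2 \leq C\kappa^2 \|\Om\|_2^2/N ~.
\end{equation}
For $\Om \in [-1,1]^N$, the map $t \mapsto R_{\Om}(\bpi,\bu+t\bar{\mathbf{1}})$ is $\alpha$-Lipschitz. Hence $h_{\Om}=\I\{t \geq t_{\Om}\}$ for a threshold $t_{\Om} = t_{\Om}(\bpi,\bu)$ that satisfies
\[
|t_{\Om}+R_{\Om}(\bpi,\bu)| \leq \alpha|t_{\Om}| \leq 2\alpha|R_{\Om}(\bpi,\bu)| ~.
\]
Together with \eqref{eq:frame}, this gives
\begin{equation}
\label{eq:proxy}
\dist(h_{\Om},\tilde h_{\Om}) \leq C\alpha\kappa/\sigma ~.
\end{equation}

\emph{No classifier is close to many members of the family.} Fix any classifier $g$. Since $R_{\Om}$ is linear in $\Om$, \eqref{eq:frame} shows that $\Om \mapsto \dist(g,\tilde h_{\Om})$ is Lipschitz with constant $C\kappa/(\sigma\sqrt N)$. We bound its mean from below.

Each $u_j$ lies in $[1/2,1]$ with probability bounded below. By Markov's inequality applied to the number of remaining coordinates, with probability at least $c$ there are at least $cp$ such indices $j$. Fix such a $\bu$ and any $\bpi$. For each of these $j$, the value $\delta_{j\pi_j}(u_j)$ is $\kappa/2$ times a convex combination of two entries of $\Om$, so its variance is at least $\kappa^2/24$. Thus $R_{\Om}(\bpi,\bu)$ is a symmetric linear combination of independent uniform variables, with variance at least $c\kappa^2$ and kurtosis at most $3$. By the Paley--Zygmund inequality, it exceeds $c\kappa$ with probability at least $c$. Whenever $|t| \leq c\kappa$, each value of $\tilde h_{\Om}$ therefore has probability at least $c$. Since $\kappa \leq \sigma$, we obtain
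\[
\E_{\Om} \dist(g,\tilde h_{\Om}) \geq c_1\kappa/\sigma
\]
for an absolute constant $c_1>0$.

Now fix $\alpha$ so small that the right side of \eqref{eq:proxy} is at most $c_1\kappa/(4\sigma)$. The uniform law on $[-1,1]^N$ is a $1$-Lipschitz image of the standard Gaussian law. Gaussian concentration gives
\begin{equation}
\label{eq:ball}
\P_{\Om}\Big( \dist(g,h_{\Om}) \leq \frac{c_1\kappa}{4\sigma} \Big) \leq \P_{\Om}\Big( \dist(g,\tilde h_{\Om}) \leq \frac{c_1\kappa}{2\sigma} \Big) \leq e^{-c_2N} ~.
\end{equation}

\emph{Each label carries little information.} For fixed $\x$, the variable $R_{\Om}(\bpi,\z)$ is a sum of $p$ independent centered terms bounded by $\kappa/(2\sqrt p)$. By Hoeffding's inequality, $h_{\Om}(\x)$ differs from $\I\{t \geq 0\}$ with probability at most $e^{-2t^2/\kappa^2}$. A Bernoulli variable with parameter $q$ has entropy at most $2\sqrt q$. The features are independent of $\Om$, so the mutual information $J$ between $\Om$ and the sample satisfies
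\[
J \leq 2n\, \E e^{-t^2/\kappa^2} \leq Cn\kappa/\sigma ~.
\]

We finish with Fano's argument. Consider the event $\dist(\hat h,h_{\Om}) \leq c_1\kappa/(4\sigma)$. By \eqref{eq:ball}, it has probability at most $e^{-c_2N}$ under the product of the laws of $\hat h$ and $\Om$. By the data processing inequality, its probability under their joint law is at most
\[
\frac{J+\log 2}{c_2N} \leq \frac{Cn}{\sigma pmK^2} + \frac CK ~.
\]
This is at most $1/2$ for $K=\lceil C'\max\{1/\sigma,\sqrt{n/(\sigma pm)}\} \rceil$ with a large constant $C'$. The expected error, averaged over $\Om$, is then at least $c/(\sigma K)$, which is the claimed bound.

For regression, note that $h_{\Om} \in \cN_1$. Rounding a real-valued prediction at $1/2$ gives a classifier whose error is at most four times the squared error.
\end{proof}

Our last result shows that Theorem \ref{thm:rad} does not extend to deeper models. Two hidden units already force the exponent of the class of all monotone functions.

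\begin{theo}
\label{thm:deep}
Let $\x$ be uniform on $[0,1)^p$. Consider the classifiers $\I\{G_1(S_1(\x))+G_2(S_2(\x)) \geq 0\}$, where $S_1$ and $S_2$ are additive and all univariate functions involved are nondecreasing. For every learner, there is such a classifier on which its expected error from $n$ noiseless examples is at least $n^{-1/p}/(16p)$.
\end{theo}
\begin{proof}
Let $k=\lceil n^{1/p} \rceil$ and $i_j=\lfloor kx_j \rfloor$, so that $(i_1,\ldots,i_p)$ indexes $k^p$ boxes. Put $\ell=\sum_j i_j$ and $\chi=\sum_j i_jk^{-j} \in [0,1)$. Some value $\ell_0$ of $\ell$ has probability at least $1/(pk)$.

The scores $S_1=\ell+\chi$ and $S_2=\ell-\chi$ are additive with nondecreasing components. On distinct boxes, the values of $S_1$ are distinct multiples of $k^{-p}$. Hence, for any choice of one sign per box, there is an increasing $G_1$ with $G_1(S_1)=S_1 \pm k^{-p}/3$. With $G_2(t)=t-2\ell_0$, we get
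\[
G_1(S_1)+G_2(S_2) = 2(\ell-\ell_0) \pm k^{-p}/3 ~.
\]
The boxes with $\ell=\ell_0$ can thus be labeled arbitrarily, and we label them by independent fair coins. Each box contains no example with probability at least $(1-1/n)^n \geq 1/4$, in which case the learner errs on half of it in expectation. The expected error is at least $1/(8pk) \geq n^{-1/p}/(16p)$.
\end{proof}

\section{Conclusions}
\label{sec:conc}
We have determined the sample complexity of additive isotonic classifiers up to logarithmic factors, assuming nothing about the component functions beyond their shape. It is $p/\epsilon^2$ for independent features and $p/(\sigma\epsilon^2)$ for smoothed dependent features, and the same rates govern additive regression with an unknown monotone link. The proof rests on a quantizer whose rounding errors are dominated by the anti-concentration that it certifies.

Some questions remain. We have not identified the exact logarithmic factors. On the computational side, our polynomial-time algorithm attains the optimal rate only for noiseless labels and known directions. For unknown directions, Theorem \ref{thm:tau} requires independent features and, at constant confidence, $\tilde O(s^4\epsilon^{-4})\log p$ examples. We do not know whether the optimal rate can be attained efficiently in that case.

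\end{document}
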